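# A short proof of almost sure convergence for stochastic gradient descent with barrier amplification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fillali, Addoune, and Zeghdane proposed a stochastic gradient method for linearly constrained problems in which the gradient of a relaxed barrier is amplified on violated constraints. Their main theorem asserts almost sure convergence to the minimizer of the unamplified barrier objective. We give a short, self-contained convergence proof that uses no martingale theory. Monotonicity of the amplified barrier derivative gives a scalar recurrence, and the triangle inequality turns its sum into convergence of the sample paths. The argument also shows that the published statement needs a correction. Under the original hypotheses the iterates always converge almost surely, but their limit is the asserted point if and only if that point is feasible. We identify the limit in every case and correct the accompanying linear rate.

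**AMS subject classifications (2020):** Primary 90C15, 90C25; Secondary 62L20, 65K05.

**Keywords:** Stochastic gradient descent, Relaxed barrier functions, Barrier amplification, Almost sure convergence

## 1 Introduction

Relaxed barriers allow stochastic gradient descent (SGD) to handle many linear constraints by sampling one at a time, without projections. Dimitrieski, Cao, and Ebenbauer [3] proved that such a method converges almost surely to the minimizer $x^*$ of the limiting barrier objective. Fillali, Addoune, and Zeghdane [4] multiplied the barrier gradient by a factor that grows with the constraint violation. Their Theorem 1 states that the limit is still $x^*$.

The argument in [4] splits the stochastic gradient into three parts, imports three estimates from the appendices of [3], and applies the Robbins–Siegmund theorem [12]. Supermartingale convergence has been the standard tool for such results since Gladyshev [5]; see [10] for strongly convex SGD. The alternative approach of Karandikar, Rao, and Vidyasagar [7] also uses martingale convergence, to verify its condition on the noise.

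The closest precedent for our method is the work of Li and Orabona [8]. They deduce almost sure summability from a bound in expectation and then argue path by path, using a lemma of Alber, Iusem, and Solodov [1, Proposition 2] and Mairal [9, Lemma A.5]. Related excursion arguments appear in [2, 11]. We borrow this strategy. The almost sure results of [8] assume bounded gradients, which excludes strongly convex objectives on $\mathbb R^d$. In place of the lemma we prove a single first-entrance inequality, which needs no bound on the iterates.

The contributions are the following.

- **Elementary proof:** We prove almost sure convergence under the hypotheses of [4]. The stochastic gradient is never decomposed, no estimate from [3, 4] is used, and the only limit theorem needed is monotone convergence.
- **Exact limit:** Theorem 1 of [4] is false as printed. We prove its conclusion whenever $x^*$ is feasible, and show that in every other case the iterates converge to a different, explicitly characterized point.
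- **Corrected rate:** We give the corresponding form of the linear rate in [4, Theorem 2].

Section 2 fixes the setting, and Section 3 contains the whole proof of the main theorem. Section 4 treats constant step-sizes, Section 5 gives counterexamples to the printed statements, and Section 6 concludes.

## 2 The amplified barrier method

### 2.1 Problem formulation and assumptions

The problem is to minimize $f=\frac1n\sum_{i=1}^n f_i$ on $\mathbb R^d$ subject to $g_j(x):=a_j^Tx+b_j\le0$ for $j=1,\dots,m$.

**Assumption 1** (Objective). Each $f_i$ is convex with $L$-Lipschitz gradient, and $f$ is $\mu$-strongly convex with $\mu>0$.

**Assumption 2** (Feasibility). The feasible set has nonempty interior.

**Assumption 3** (Sampling). The pairs $(i_k,j_k)$, $k\ge0$, are independent and uniform on $\{1,\dots,n\}\times\{1,\dots,m\}$.

The method uses deterministic step-sizes $\gamma_k>0$ and barrier parameters $\delta_k=\delta_\infty+\epsilon_k$, where $\delta_\infty>0$ and $\epsilon_k\ge0$. The following rules are those that [4] adopts from [3, Theorem 1].

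**Assumption 4** (Parameter rules). $\sum_k\gamma_k=\infty$, $\ \sum_k\gamma_k^2<\infty$, and $\sum_k\gamma_k\epsilon_k<\infty$.

### 2.2 Relaxed barrier and amplification

The relaxed logarithmic barrier is

$$
B(z,\delta)=\begin{cases}-\delta\log(-z),&z<-\delta,\\[2pt] \frac12\Big(\frac{(z+2\delta)^2}{\delta}-\delta\Big)-\delta\log\delta,&z\ge-\delta.\end{cases}
$$

Its derivative in $z$ depends only on $z/\delta$:

$$
\partial_zB(z,\delta)=h(z/\delta),\qquad h(t):=\begin{cases}-1/t,&t<-1,\\ t+2,&t\ge-1.\end{cases}
$$

The function $h$ is positive, increasing, and $1$-Lipschitz, with $h(0)=2$. We write $x^*=x^*(\delta_\infty)$ for the minimizer of the strongly convex function

$$
\Phi(x):=f(x)+\frac1m\sum_{j=1}^mB(g_j(x),\delta_\infty).
$$

For $\lambda>0$, the amplification factor and the amplified barrier derivative are

$$
A(z):=1+\lambda\tanh(\max(0,z)),\qquad p(z,\delta):=A(z)\,h(z/\delta).
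$$

Starting from any fixed $X_0\in\mathbb R^d$, the algorithm of [4] is

$$
X_{k+1}=X_k-\gamma_kG_k,\qquad G_k:=\nabla f_{i_k}(X_k)+p\big(g_{j_k}(X_k),\delta_k\big)\,a_{j_k}. \tag{1}
$$

## 3 Theoretical framework and convergence analysis

### 3.1 Preliminaries and Lyapunov function

Averaging the direction in (1) over the indices gives

$$
F(x,\delta):=\nabla f(x)+\frac1m\sum_{j=1}^mp(g_j(x),\delta)\,a_j .
$$

The function $p(\cdot,\delta)$ is nondecreasing, since it is a product of two positive nondecreasing functions. As $a_j^T(x-y)=g_j(x)-g_j(y)$, every constraint makes a nonnegative contribution to the inner product below. Strong convexity of $f$ therefore gives

$$
\langle F(x,\delta)-F(y,\delta),\,x-y\rangle\ge\mu\|x-y\|^2. \tag{2}
$$

Moreover, $F(\cdot,\delta_\infty)$ is the gradient of

$$
\Psi(x):=\Phi(x)+\frac1m\sum_{j=1}^m\int_0^{g_j(x)}(A(z)-1)\,h(z/\delta_\infty)\,dz. \tag{3}
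$$

By (2), $\Psi$ is $\mu$-strongly convex. Its minimizer $\bar x$ is the unique zero of $F(\cdot,\delta_\infty)$.

Put $r_k:=\|X_k-\bar x\|$ and $v_k:=\mathbb E[r_k^2]$. Each $X_k$ takes finitely many values, so $v_k<\infty$. Since $(i_k,j_k)$ is independent of $X_k$, expanding the square gives

$$
v_{k+1}=v_k-2\gamma_k\,\mathbb E\langle F(X_k,\delta_k),X_k-\bar x\rangle+\gamma_k^2\,\mathbb E\|G_k\|^2. \tag{4}
$$

### 3.2 Bounding the Lyapunov recurrence

**The cross-term.** Inequality (2) holds for every $\delta$, so the change in the barrier parameter has to be estimated only at the point $\bar x$. We have $F(\bar x,\delta_\infty)=0$ and $A\le1+\lambda$, and $h$ is $1$-Lipschitz. Hence

$$
\|F(\bar x,\delta_k)\|\le\frac{1+\lambda}{m}\sum_{j=1}^m\|a_j\|\,|g_j(\bar x)|\Big(\frac1{\delta_\infty}-\frac1{\delta_k}\Big)=c\,\frac{\epsilon_k}{\delta_k},
$$

with $c$ independent of $k$. Apply (2) with $y=\bar x$ and complete the square:

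$$
2\langle F(X_k,\delta_k),X_k-\bar x\rangle\ \ge\ 2\mu r_k^2-2c\,\frac{\epsilon_k}{\delta_k}\,r_k\ \ge\ \mu r_k^2-e_k,
\qquad e_k:=\frac{c^2}{\mu}\Big(\frac{\epsilon_k}{\delta_k}\Big)^2. \tag{5}
$$

**The squared norm.** Each $\nabla f_i$ is Lipschitz, each $g_j$ is affine, and $0<p(z,\delta_k)\le(1+\lambda)(2+|z|/\delta_\infty)$. There are finitely many indices $i,j$. Thus there is a constant $K>0$, independent of $\{\gamma_k\}$ and $\{\epsilon_k\}$, such that

$$
\|G_k\|^2\le K(1+r_k^2)\qquad\text{for all }k,\text{ on every sample path.} \tag{6}
$$

### 3.3 Main convergence result

**Theorem 1** (Almost sure convergence). *Under Assumptions 1–4, the iterates (1) converge almost surely to the minimizer $\bar x$ of $\Psi$. Moreover, $\bar x=x^*(\delta_\infty)$ if and only if $x^*(\delta_\infty)$ is feasible.*

*Proof.* **Step 1: Summability.** Since $\gamma_k\to0$, there is $k_0$ such that $K\gamma_k\le\mu/2$ for $k\ge k_0$. For these $k$, (4)–(6) give

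$$
\frac\mu2\,\gamma_kv_k\le v_k-v_{k+1}+\gamma_ke_k+K\gamma_k^2 .
$$

The last two terms are summable by Assumption 4, because $(\epsilon_k/\delta_k)^2\le\epsilon_k/\delta_\infty$. Telescoping yields $\sum_k\gamma_kv_k<\infty$. By monotone convergence, $\sum_k\gamma_kr_k^2$ has finite expectation, so

$$
\sum_k\gamma_kr_k^2<\infty\qquad\text{almost surely.} \tag{7}
$$

**Step 2: First entrance into a ball.** Fix a path on which the series (7) converges, a radius $\eta>0$, and an index $k$. Since $\sum_s\gamma_s=\infty$, there is a first $t\ge k$ with $r_t<\eta$. For $k\le s<t$ we have $r_s\ge\eta$, so (6) gives $\|G_s\|\le K_\eta r_s^2$, where $K_\eta:=\sqrt{K(\eta^{-4}+\eta^{-2})}$. By the triangle inequality,

$$
r_k\le r_t+\sum_{s=k}^{t-1}\gamma_s\|G_s\|\le\eta+K_\eta\sum_{s=k}^\infty\gamma_sr_s^2 .
$$

The last sum tends to zero as $k\to\infty$. Since $\eta$ is arbitrary, $r_k\to0$.

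**Step 3: Identification of the limit.** From $\nabla\Phi(x^*)=0$ and (3),

$$
\nabla\Psi(x^*)=\frac1m\sum_{j=1}^mw_ja_j,\qquad w_j:=\big(A(g_j(x^*))-1\big)\,h\big(g_j(x^*)/\delta_\infty\big).
$$

Here $w_j=0$ if $g_j(x^*)\le0$, and $w_j>0$ otherwise. If $x^*$ is feasible, then $\nabla\Psi(x^*)=0$, so $x^*=\bar x$. If it is not, any feasible point $y$ satisfies

$$
\langle\nabla\Psi(x^*),x^*-y\rangle=\frac1m\sum_{j:\,g_j(x^*)>0}w_j\big(g_j(x^*)-g_j(y)\big)>0,
$$

so $x^*\ne\bar x$. $\square$

**Remark 1** (Why no martingale is needed). The usual proof uses a growth bound such as (6) only in conditional expectation. It then relies on supermartingale convergence to exclude oscillation of $r_k$. For a finite sum, (6) holds on every path. By (7), the steps taken from outside any ball about $\bar x$ therefore have finite total length, which already excludes oscillation.

**Remark 2** (Hypotheses used). The proof does not use convexity of the individual $f_i$ or the condition $\epsilon_k\to0$, and it needs only one feasible point. The last rule in Assumption 4 can be weakened to $\sum_k\gamma_k(\epsilon_k/\delta_k)^2<\infty$. Steps 1 and 2 also apply when $\lambda=0$. In that case $\Psi=\Phi$, and they prove [3, Theorem 1].

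## 4 Convergence rate analysis

### 4.1 Preliminaries and key assumption

For constant step-sizes we follow the expected smoothness argument of Gower et al. [6], as [4] does, but center it at $\bar x$. Let $u_k:=\mathbb E[\Psi(X_k)-\Psi(\bar x)]$. Strong convexity gives $u_k\ge\frac\mu2v_k$.

**Assumption 5** (Expected smoothness). There are constants $\mathcal L'>0$ and $\sigma'^2\ge0$ such that $\mathbb E\|G_k\|^2\le2\mathcal L'u_k+\sigma'^2$ for all $k$.

By (6), the choice $\mathcal L'=K/\mu$, $\sigma'^2=K$ is always admissible. Assumption 5 of [4] is the conditional form of this inequality with $\Phi,x^*$ in place of $\Psi,\bar x$. By (6) and strong convexity of $\Phi$, it too holds with constants independent of the step-size. If $x^*$ is feasible, it implies our assumption with the same constants, since $\Psi\ge\Phi$ with equality at $x^*=\bar x$.

The Lipschitz property of $h$ gives $|p(z,\delta_k)-p(z,\delta_\infty)|\le(1+\lambda)|z|\,\epsilon_k/\delta_\infty^2$. Hence there is $D>0$, independent of $\{\gamma_k\}$ and $\{\epsilon_k\}$, such that

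$$
2\,\big|\langle F(x,\delta_k)-\nabla\Psi(x),\,x-\bar x\rangle\big|\le D\epsilon_k\big(1+\|x-\bar x\|^2\big)\qquad\text{for all }x,k. \tag{8}
$$

### 4.2 Linear convergence result

**Theorem 2** (Linear convergence to a neighborhood). *Let Assumptions 1, 3, and 5 hold, and let $\gamma_k=\gamma\le\min\{1/(2\mathcal L'),\,1/\mu\}$. Suppose that $\epsilon_s\le\mu/(2D)$ for all $s\ge\ell$. Then, for $k\ge\ell$,*

$$
v_k\le(1-\gamma\mu)^{k-\ell}v_\ell+\frac{\gamma\sigma'^2}{\mu}+\gamma D\sum_{s=\ell}^{k-1}(1-\gamma\mu)^{k-1-s}\epsilon_s. \tag{9}
$$

*Proof.* Strong convexity gives $2\,\mathbb E\langle\nabla\Psi(X_k),X_k-\bar x\rangle\ge2u_k+\mu v_k$. Substitute this, (8), and Assumption 5 into (4), and use $2\gamma\mathcal L'\le1$:

$$
v_{k+1}\le(1-\gamma\mu)v_k-\gamma\,(u_k-D\epsilon_kv_k)+\gamma D\epsilon_k+\gamma^2\sigma'^2 .
$$

For $k\ge\ell$ we have $D\epsilon_kv_k\le\frac\mu2v_k\le u_k$, so the second term may be dropped. Iterating, with $1-\gamma\mu\ge0$, gives (9). $\square$

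If $x^*$ is feasible and $\epsilon_k\equiv0$, then (9) with $\ell=0$ is the bound of [4, Theorem 2] with its noise term halved. The condition $\gamma\mu\le1$ is tacit in the unrolling step there.

## 5 Counterexamples to the uncorrected statements

In both examples $d=n=m=1$ and $g_1(x)=x$. Assumptions 1–3 hold, and the iteration is deterministic.

### 5.1 Amplification can move the limit

Let $f(x)=\frac12(x-3)^2$, with any $\lambda>0$ and $\delta_\infty>0$. For $x\ge-\delta_\infty$ we have $\Phi'(x)=x-1+x/\delta_\infty$, so

$$
x^*=\frac{\delta_\infty}{1+\delta_\infty}>0 .
$$

This point is infeasible however small $\delta_\infty$ is. By Theorem 1, $X_k\to\bar x\ne x^*$ for every starting point and every schedule satisfying Assumption 4. This contradicts [4, Theorem 1].

The step that fails is item 2 of [4, Section 3.3.1]. It takes $g_j(x)>0$ to imply $B(g_j(x),\delta_\infty)>B(g_j(x^*),\delta_\infty)$, which is false here for $0<x<x^*$.

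The example also contradicts [4, Theorem 2]. With a constant step-size and $\epsilon_k\to0$, that theorem would give $\limsup_k|X_k-x^*|^2=O(\gamma)$, whereas (9) gives $\limsup_k|X_k-\bar x|^2=O(\gamma)$. These bounds are incompatible for small $\gamma$.

The displacement agrees with the purpose of the algorithm. Since $\Psi'(0)=-1<0<\Psi'(x^*)$, we have $0<\bar x<x^*$, so amplification reduces the limiting violation.

### 5.2 The rate must account for the barrier schedule

Let $f(x)=\frac12x^2$ and $\delta_\infty=1$, so that $x^*=\bar x=-1$ is feasible. Take $X_0=-1$, $\epsilon_k=(k+1)^{-0.3}$, and $\gamma=1/N$ for a large integer $N$. The bound of [4, Theorem 2] would give $|X_k+1|\le CN^{-1/2}$ for all $k$, with $C$ independent of $N$. All iterates would then be negative, and for $k<N$,

$$
G_k=X_k+h(X_k/\delta_k)\ge\frac{\epsilon_k}{\delta_k}-2|X_k+1|\ge\tfrac12N^{-0.3}-2CN^{-1/2}.
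$$

Thus $X_0-X_N=\frac1N\sum_{k<N}G_k>CN^{-1/2}$ for large $N$, a contradiction. The dependence on $\{\epsilon_k\}$ therefore cannot be omitted from Theorem 2, even when $x^*$ is feasible.

## 6 Conclusion

Amplification preserves the monotonicity of the barrier derivative, so the amplified method is SGD for a modified strongly convex objective. Its almost sure convergence follows from one telescoping sum and one triangle inequality. The limit is the minimizer of $\Psi$, and it equals the point $x^*(\delta_\infty)$ named in [4] exactly when that point is feasible.

**Future work.** The pathwise argument relies on (6) holding for every sample. This is automatic for finite sums, but not for noise that only has a bounded second moment. It would also be useful to analyze the online tuning of $\lambda$ suggested in [4], since by (3) such tuning can move the limit itself.
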